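# WORST–CASE TAILS OF GAUSSIAN AND BOUNDED SUMS UNDER A LIST OF INDEPENDENCE RELATIONS AND THE CONSERVATISM OF SAFE APPROXIMATIONS OF CHANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a random vector is known only through the common law of its coordinates and a list of $s$ possibly overlapping groups of mutually independent coordinates. Chernoff–type bounds give safe approximations of chance constraints in this model, and Cheung, So and Wang asked how conservative such approximations are. We prove a converse that holds for every list. Let the marginal law be standard Gaussian, or a fixed nondegenerate mean–zero law on $[-1,1]$. Then the worst–case value–at–risk of every weighted sum is within a factor $1-\eta$ of the optimized Chernoff bound whenever the risk satisfies $\epsilon\le(2s)^{-C}$. The constant $C$ depends only on $\eta$ and the marginal law. For Gaussian marginals, we also determine the largest possible conservatism of a scalar constraint, up to absolute constants, for all $s$ and all $\epsilon\le1/8$. Finally, for the symmetric laws above, a chance–constrained $d\times d$ linear matrix inequality with negative definite nominal part agrees with an explicit robust constraint, up to scaling the uncertainty set by $1\pm\eta$, once $\ln(1/\epsilon)\ge C(\ln(2s)+d)$. The proofs plant a tilted product measure inside a distribution that satisfies all the listed relations exactly.

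**Key words.** chance–constrained programming, large deviation bounds, overlapping marginals, limited independence, linear matrix inequalities

**AMS subject classifications.** 60E15, 60F10, 90C15, 90C22

## 1. Introduction.

A modeler can often tell which groups of uncertain data are independent without knowing their joint distribution. Such knowledge is recorded by a list $\mathcal L=(\mathcal A_1,\dots,\mathcal A_s)$ of sets whose union is $[m]=\{1,\dots,m\}$. Given a product probability measure $P=P_1\otimes\cdots\otimes P_m$ on $\mathbb R^m$, the distributions consistent with the list form the set

$$\mathscr P=\{\mu:\ \mu\text{ and }P\text{ have the same marginal on }\mathcal A_j\text{ for }j=1,\dots,s\}.$$

A decision $x\in\mathbb R^n$ is protected against all of them if

$$\inf_{\mu\in\mathscr P}\ \Pr_{\xi\sim\mu}\left(A_0(x)+\sum_{i=1}^m\xi_iA_i(x)\preceq\mathbf 0\right)\ge1-\epsilon.\tag{1.1}$$

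Here $A_0,\dots,A_m$ are affine functions with values in the symmetric $d\times d$ matrices.

Cheung, So and Wang [4] used fractional covers to construct tractable sufficient conditions for (1.1), and they left open how conservative these are. The question is substantial already for $d=1$. A cover argument treats each listed set separately, whereas overlapping relations interact. For instance, pairwise independence determines the variance of the whole sum. To show that such interactions bring no further gain, one must produce a distribution with a heavy tail that satisfies all the relations at once.

### 1.1. Related Work.

Bounding a dependent sum by writing it as an average of independent sums goes back to Hoeffding [10]. Janson [13] developed the method through fractional covers, and [4] extended it to matrices. Pelekis, Ramon and Wang [20] derived such bounds from a Hölder–type inequality and noted that it applies to arbitrary independence systems. For independent data, the corresponding safe approximations and their entropy uncertainty sets are treated in [2, 17]. Duplicating independent variables shows that these bounds are tight for particular lists, but this says nothing about a list supplied by the modeler.

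The list of all $k$–subsets has been studied extensively under the name of $k$–wise independence [19, 22]. General lists are instances of the Fréchet problem with overlapping marginals. Embrechts and Puccetti [8] gave tail bounds for that problem. Doan, Li and Natarajan [7] obtained exact reformulations of worst–case conditional value–at–risk under the running intersection property. Gladkov, Kolesnikov and Zimin [9] gave conditions, with dimension–dependent constants, for the existence of a measure with prescribed $k$–dimensional marginals. When only the one–dimensional marginals are known, asymptotically sharp bounds appear in [16]. We are not aware of a converse to the Chernoff bound that holds uniformly over all lists.

### 1.2. Our Contributions.

Suppose that all the $P_i$ equal one law $P_0$. We call $P_0$ *regular* if it is either standard Gaussian or a nondegenerate mean–zero law on $[-1,1]$. Let $\Lambda(\theta)=\ln\int e^{\theta z}dP_0(z)$ and $\Lambda^*(v)=\sup_\theta\{\theta v-\Lambda(\theta)\}$. For $\kappa>0$, put

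$$\mathcal U_\kappa=\Big\{u\in\mathbb R^m:\sum_{i\in\mathcal A_j}\Lambda^*(u_i)\le\kappa\text{ for all }j\Big\},\qquad h_\kappa(a)=\max_{u\in\mathcal U_\kappa}a^Tu .$$

The worst–case value–at–risk of $a^T\xi$ is

$$V_\epsilon(a)=\inf\{v:\ \mu(a^T\xi>v)\le\epsilon\text{ for all }\mu\in\mathscr P\}.$$

The Chernoff method gives $V_\epsilon(a)\le h_\kappa(a)$ with $\kappa=\ln(1/\epsilon)$. This is an optimized form of the fractional cover bound; see Section 2. We prove the following.

1. For regular $P_0$ and $\eta\in(0,1)$, we have $V_\epsilon(a)\ge(1-\eta)h_\kappa(a)$ for every list and every $a$, provided that $\epsilon\le(2s)^{-C(P_0,\eta)}$ (Theorem 4.1). There is no condition on $m$, on the sizes of the sets, or on how they overlap.

2. For Gaussian $P_0$ and $\epsilon\le1/8$, the supremum of $h_\kappa(a)/V_\epsilon(a)$ over all lists of length $s$ and all $a\ne\mathbf 0$ has order
$$\sqrt{\frac{\ln(1/\epsilon)}{\ln\big(1+1/(\epsilon\sqrt s)\big)}}$$
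(Theorem 5.1). Thus, for $\epsilon=s^{-\alpha}$, it grows polynomially in $s$ when $\alpha<1/2$ and stays bounded when $\alpha>1/2$. The same theorem shows that the exponent in item 1 must grow as $\eta\to0$.

3. Under the condition of item 1, and for $A_0(x)\prec\mathbf 0$, constraint (1.1) implies the robust linear matrix inequality over $(1-\eta)\mathcal U_\kappa$. It follows from the one over $(1+\eta)\mathcal U_\kappa$ if $P_0$ is symmetric and $\kappa\ge Cd$, or if the matrices are diagonal and $\kappa\ge C\ln d$ (Theorem 4.2).

All three results rest on a planting theorem (Theorem 3.2). Its two main ingredients are an interpolation formula whose nodes adapt to the list, and a truncation that turns $L^2$ estimates into pointwise bounds while preserving exact marginal identities.

Our lower bounds concern the full set $\mathscr P$. They need not hold if more is known, such as a dependency graph in the stronger sense of [13] or the product structure of the quadratic perturbations in [4].

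### 1.3. Outline of the Paper.

Section 2 reviews the upper bound and reduces the converse to a problem about signed measures. Section 3 proves the planting theorem. Section 4 applies it to chance constraints, Section 5 determines the level of conservatism in the Gaussian case, and Section 6 lists open questions.

## 2. Preliminaries.

Throughout, $L=\ln(2s)$ and $\gamma$ is the standard Gaussian measure on $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\circ$ for the entrywise product. The indicator vector of $\mathcal A$ is $\mathbf 1_{\mathcal A}$, and $u_{\mathcal A}=\mathbf 1_{\mathcal A}\circ u$. Relative entropy is denoted by $D(\cdot\|\cdot)$. A list may contain repetitions.

The upper bound is a standard consequence of Jensen's inequality.

**Proposition 2.1.** *If $P_0$ is regular, then $\mu(a^T\xi>h_\kappa(a))\le e^{-\kappa}$ for all $\mu\in\mathscr P$, $a\in\mathbb R^m$ and $\kappa>0$.*

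*Proof.* Suppose that $E=\{a^T\xi>h_\kappa(a)\}$ has probability greater than $e^{-\kappa}$, and let $u=\mathbb E[\xi\mid E]$. For $\theta$ supported in $\mathcal A_j$,

$$\theta^Tu\le\ln\mathbb E\big[e^{\theta^T\xi}\mid E\big]\le\kappa+\sum_{i\in\mathcal A_j}\Lambda(\theta_i).$$

Optimizing over $\theta$ gives $u\in\mathcal U_\kappa$. This contradicts $a^Tu>h_\kappa(a)$. □

For Gaussian marginals, $h_\kappa(a)=\sqrt{2\kappa}\,\|a\|_{\mathcal L}$, where, by conic duality,

$$\begin{aligned}\|a\|_{\mathcal L}&=\max\{a^Tu:|u_{\mathcal A_j}|\le1\text{ for all }j\}\\&=\min\Big\{\sum_j|a^j|:\sum_ja^j=a,\ \operatorname{supp}a^j\subset\mathcal A_j\Big\}.\end{aligned}\tag{2.1}$$

This is the overlapping group norm of [11]. An exact fractional cover $\{(\mathcal B_l,w_l)\}_l$ by subsets of listed sets gives $a=\sum_lw_la_{\mathcal B_l}$, and hence $\|a\|_{\mathcal L}\le\sum_lw_l|a_{\mathcal B_l}|$. Proposition 2.1 is therefore at least as strong as the scalar bound in [4, (2.6)] for every such cover.

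We now turn to the converse. For finite signed measures, write $\nu\equiv\lambda$ if their marginals agree on every $\mathcal A_j$. Let $\hat\lambda(\zeta)=\int e^{\zeta^Tz}d\lambda(z)$ for $\zeta\in\mathrm i\mathbb R^m$. Then $\nu\equiv\lambda$ if and only if $\hat\nu(\zeta)=\hat\lambda(\zeta)$ whenever $\zeta$ is supported in a listed set. We denote by $\lambda^y$ the translate of $\lambda$ by $y$, whose transform is $e^{y^T\zeta}\hat\lambda(\zeta)$.

**Proposition 2.2.** *If $\nu\ge0$, $\nu\equiv\lambda$ and $\lambda\le MP$ for some $M>0$, then some $\mu\in\mathscr P$ satisfies $\mu\ge\nu/M$.*

*Proof.* Take $\mu=P+(\nu-\lambda)/M$. □

Corrections of this kind are familiar from the study of almost $k$–wise independence [1, 18]. The difficulty lies in finding $\lambda$. For a product measure $Q$, inclusion–exclusion over the list gives an equivalent signed measure with $2^s-1$ terms. Bounding those terms separately costs a factor exponential in $s$, and we need a polynomial factor.

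## 3. Large Deviation Lower Bounds under a List of Independence Relations.

### 3.1. Analytic Tools.

Define the Hermite tensors $H_k$ by $e^{w^Tz-|w|^2/2}=\sum_k\langle w^{\otimes k},H_k(z)\rangle/k!$. We use three classical facts.

**Fact 3.1 (Hermite Calculus; see [12]).** *Let $T$ be a real symmetric $k$–tensor, $g=\langle T,H_k\rangle$ and $W\sim\gamma$. For $w\in\mathbb C^m$ and $0\le l\le k$,*

$$\mathbb E\big[g(W)e^{w^TW}\big]=\langle T,w^{\otimes k}\rangle\,\mathbb E\big[e^{w^TW}\big],\qquad\mathbb E|\nabla^lg(W)|^2=\frac{(k!)^2}{(k-l)!}|T|^2,$$

*where the pairing is bilinear.*

**Fact 3.2 (Gaussian Concentration [3, Theorem 5.5]).** *If $\varphi$ is $b$–Lipschitz and $\int\varphi\,d\gamma=0$, then $\int e^\varphi d\gamma\le e^{b^2/2}$.*

**Fact 3.3 (Hermite–Genocchi Formula; see [5]).** *Let $\Sigma_l$ be the simplex of probability vectors $(\tau_0,\dots,\tau_l)$, with the uniform measure of mass $1/l!$. For complex nodes, the divided differences of the exponential function are $[\alpha_0,\dots,\alpha_l]=\int_{\Sigma_l}e^{\sum_k\tau_k\alpha_k}d\tau$. They satisfy*

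$$[\alpha_0,\dots,\alpha_{l-1},\alpha]=[\alpha_0,\dots,\alpha_l]+(\alpha-\alpha_l)[\alpha_0,\dots,\alpha_l,\alpha].$$

For $K,\rho>0$, we say that a power series $q(\zeta)=\sum_k\langle T_k,\zeta^{\otimes k}\rangle$ has *type* $(K,\rho)$ if the tensors $T_k$ are real and $|T_k|\le K\rho^k/k!$. Symmetrization does not increase the norm, so the $T_k$ may be taken symmetric.

### 3.2. Main Theorem.

**Definition 3.1.** *A probability measure $Q$ can be* planted with weight $w$ and defect $\beta$ *if some $\mu\in\mathscr P$ satisfies $\mu(F)\ge w\,(Q(F)-\beta)$ for all Borel sets $F$.*

**Theorem 3.2.** *The following statements hold for every $m$ and every list of length $s$. In (a) and (b), $P=\gamma$ and $Q=\gamma^u$, where $t>0$ and $|u_{\mathcal A_j}|\le t$ for all $j$.*

*(a) $Q$ can be planted with weight $e^{-10t^2}/(12\sqrt s)$ and defect $1/4$.*

*(b) If $t^2\ge L$, then $Q$ can be planted with weight $\exp(-t^2/2-Ct^{4/3}L^{1/3})$ and defect $1/4$, where $C$ is an absolute constant.*

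*(c) Let $B\ge1$, $\kappa>0$ and $\eta\in(0,1)$. Let $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$, where the densities $f_i=dQ_i/dP_i$ satisfy $|\ln f_i|\le b_i\le B$. Suppose that*

$$\sum_{i\in\mathcal A_j}D(Q_i\|P_i)\le\kappa\quad\text{and}\quad\sum_{i\in\mathcal A_j}b_i^2\le B\kappa\qquad\text{for all }j.$$

*Then $Q$ can be planted with weight $(2s)^{-C(B,\eta)}e^{-(1+\eta)\kappa}$ and defect $\eta$.*

The proof uses three propositions. For an integer $r\ge1$, let $\mathcal N_r$ be the set of averages of $r^2$ of the vectors $\mathbf 1_{\mathcal A_j}$, with repetitions allowed. Thus $|\mathcal N_r|\le s^{r^2}$.

A vector $y$ with $|y_{\mathcal A_j}|\le t$ for all $j$ may have length as large as $t\sqrt s$. The vectors $p\circ y$ with $p\in\mathcal N_r$ have length at most $t$. The first proposition expresses the long shift through the short ones.

**Proposition 3.3.** *Let $t>0$ and $|y_{\mathcal A_j}|\le t$ for all $j$. There are power series $q_p$, $p\in\mathcal N_r$, of type $(s^{r+1/2},\,2t/r)$ such that*

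$$e^{y^T\zeta}=\sum_{p\in\mathcal N_r}q_p(\zeta)\,e^{(p\circ y)^T\zeta}\tag{3.1}$$

*for every $\zeta\in\mathbb C^m$ supported in a listed set.*

*Proof.* Let $\mathcal I_l$ be the set of sequences $\mathbf i=(i_1,\dots,i_l)$ whose entries lie in a common listed set. The set $\mathcal I_0$ consists of the empty sequence. Writing $y^{\mathbf i}=y_{i_1}\cdots y_{i_l}$, we have

$$\sum_{\mathbf i\in\mathcal I_l}(y^{\mathbf i})^2\le\sum_j|y_{\mathcal A_j}|^{2l}\le st^{2l}.\tag{3.2}$$

For $\mathbf i\in\mathcal I_l$ and $0\le k\le l$, let $J_k=\{j:i_1,\dots,i_k\in\mathcal A_j\}$, and let $p^k$ be the average of $\mathbf 1_{\mathcal A_j}$ over $j\in J_k$. Define

$$c(\mathbf i)=\prod_{k=1}^l\big(1-p^{k-1}_{i_k}\big)=\prod_{k=1}^l\left(1-\frac{|J_k|}{|J_{k-1}|}\right).$$

As in the halving algorithm [15], a large factor forces the set of candidates $J_k$ to shrink. Precisely, $1-z\le r^{-1}e^{r(1-z)}\le r^{-1}z^{-r}$ for $0<z\le1$. Since $|J_0|=s$ and $|J_l|\ge1$, this gives

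$$0\le c(\mathbf i)\le r^{-l}s^r.\tag{3.3}$$

Fix $\zeta$ supported in a listed set. Put $w=y\circ\zeta$, $\alpha=\sum_iw_i$ and $\alpha_k=(p^k)^Tw$, and let

$$\Delta_l=\sum_{\mathbf i\in\mathcal I_l}c(\mathbf i)\,w^{\mathbf i}\,[\alpha_0,\dots,\alpha_{l-1},\alpha].$$

Then $\Delta_0=e^{y^T\zeta}$, and $|\Delta_l|\le\|w\|_1^le^{\|w\|_1}/l!\to0$. We have $\alpha-\alpha_l=\sum_i(1-p^l_i)w_i$. Moreover, $(\mathbf i,i)\in\mathcal I_{l+1}$ whenever $w^{\mathbf i}w_i\ne0$. Fact 3.3 therefore yields

$$\Delta_l=\sum_{\mathbf i\in\mathcal I_l}c(\mathbf i)\,w^{\mathbf i}\,[\alpha_0,\dots,\alpha_l]+\Delta_{l+1}.$$

Set $p(\mathbf i,\tau)=\sum_{k=0}^l\tau_kp^k$. Summing over $l$, we obtain the absolutely convergent expansion

$$e^{y^T\zeta}=\sum_{l\ge0}\sum_{\mathbf i\in\mathcal I_l}c(\mathbf i)\,y^{\mathbf i}\zeta^{\mathbf i}\int_{\Sigma_l}e^{(p(\mathbf i,\tau)\circ y)^T\zeta}\,d\tau.\tag{3.4}$$

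Next, we round the nodes by Maurey's sampling argument [21]. The vector $p(\mathbf i,\tau)$ is the mean of a random listed indicator. The average $\bar p$ of $r^2$ independent samples satisfies $\mathbb E|(p(\mathbf i,\tau)-\bar p)\circ y|^2\le t^2/r^2$. Hence some $\bar p(\mathbf i,\tau)\in\mathcal N_r$ has

$$|v(\mathbf i,\tau)|\le t/r,\qquad\text{where }v(\mathbf i,\tau)=\big(p(\mathbf i,\tau)-\bar p(\mathbf i,\tau)\big)\circ y.$$

Choosing the first such point in a fixed order makes $\bar p$ measurable in $\tau$. By (3.4), identity (3.1) holds with

$$q_p(\zeta)=\sum_{l\ge0}\sum_{\mathbf i\in\mathcal I_l}c(\mathbf i)\,y^{\mathbf i}\zeta^{\mathbf i}\int_{\{\tau:\,\bar p(\mathbf i,\tau)=p\}}e^{v(\mathbf i,\tau)^T\zeta}\,d\tau .$$

It remains to bound the type. For fixed $l$, the $k$–th term of the exponential series contributes the tensor

$$\frac1{k!}\sum_{\mathbf i\in\mathcal I_l}c(\mathbf i)\,y^{\mathbf i}\;e_{i_1}\otimes\cdots\otimes e_{i_l}\otimes\int_{\{\bar p=p\}}v(\mathbf i,\tau)^{\otimes k}d\tau .$$

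Its summands are orthogonal. By (3.2) and (3.3), its norm is at most $s^{r+1/2}(t/r)^{l+k}/(l!\,k!)$. Summing over the pairs $(l,k)$ with a given total degree proves the claim. □

The second proposition shows that, after a small part of $\gamma$ is removed, multiplying its transform by such a series produces a measure with bounded density.

**Proposition 3.4.** *Let $q_p$, $p\in\mathcal N$, be finitely many series of type $(K,\rho)$, and let $\beta\in(0,1)$. There are a measure $0\le\psi\le\gamma$ of mass at least $1-\beta$ and signed measures $\lambda_p$ such that*

$$\hat\lambda_p=q_p\hat\psi\quad\text{and}\quad|\lambda_p|\le3\beta^{-1}|\mathcal N|Ke^{10\rho^2}\,\gamma.$$

*Proof.* Let $T_{pk}$ be the symmetric coefficient tensors of $q_p$. Put $g_{pk}=2^{k/2}\langle T_{pk},H_k\rangle$ and $\alpha=\sqrt2\rho$, and define

$$R(z)=\sum_{p,k}\ \sup_{w\in\mathbb R^m}|g_{pk}(z+w)|\,e^{-2\alpha|w|}.$$

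The triangle inequality gives $R(z')\le e^{2\alpha|z-z'|}R(z)$. By Taylor's formula, the supremum above is at most $\sum_{l\le k}(2\alpha)^{-l}|\nabla^lg_{pk}(z)|$. By Fact 3.1, $\int|\nabla^lg_{pk}|\,d\gamma\le K\alpha^k/\sqrt{(k-l)!}$. Consequently,

$$\int R\,d\gamma\le|\mathcal N|K\sum_{l\ge0}2^{-l}\sum_{k\ge0}\frac{\alpha^k}{\sqrt{k!}}\le2\sqrt2\,|\mathcal N|Ke^{\alpha^2},$$

where the last step is Cauchy–Schwarz with weights $2^{-k}$. We may assume that some $q_p$ is nonzero. Then $0<R<\infty$ everywhere, and $\ln R$ is $2\alpha$–Lipschitz. The series $g_p=\sum_kg_{pk}$ converges absolutely and is dominated by $R$.

Let $W,W'\sim\gamma$ be independent, and put $Z=(W+W')/\sqrt2$ and $Z'=(W-W')/\sqrt2$. Let $M_0=3\beta^{-1}|\mathcal N|Ke^{2\rho^2}$ and $G=\{R(W')\le M_0\}$. Define

$$\psi(F)=\Pr(G,\ Z\in F),\qquad\lambda_p(F)=\mathbb E\big[g_p(W)\,\mathbf 1_G\,\mathbf 1_F(Z)\big].$$

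Clearly $\psi\le\gamma$, and Markov's inequality gives $\Pr(G)\ge1-\beta$. Independence, dominated convergence and Fact 3.1 give

$$\hat\lambda_p(\zeta)=\mathbb E\big[g_p(W)e^{\zeta^TW/\sqrt2}\big]\;\mathbb E\big[\mathbf 1_Ge^{\zeta^TW'/\sqrt2}\big]=q_p(\zeta)\hat\psi(\zeta).$$

Finally, $|g_p(W)|\mathbf 1_G\le M_0R(W)/R(W')=M_0e^{\varphi(Z,Z')}$, where

$$\varphi(z,z')=\ln R\Big(\frac{z+z'}{\sqrt2}\Big)-\ln R\Big(\frac{z-z'}{\sqrt2}\Big).$$

For every $z$, this function is odd and $4\rho$–Lipschitz in $z'$. Since $Z$ and $Z'$ are independent standard Gaussian vectors, Fact 3.2 gives $\mathbb E[\,|g_p(W)|\mathbf 1_G\mid Z]\le M_0e^{8\rho^2}$. This is the required bound. □

The third proposition combines the first two and transfers them to other marginals.

**Proposition 3.5.** *Let $y$, $t$ and $r$ be as in Proposition 3.3, and let $\beta\in(0,1)$. Let $\omega$ be a random element independent of $Z\sim\gamma$. Let $\Phi(\omega,z)\in\mathbb R^m$ be a measurable map whose $i$–th coordinate depends only on $\omega$ and $z_i$, and put $\xi^p=\Phi(\omega,Z+p\circ y)$. Suppose that an event $E$, determined by $\omega$, has probability at least $1-\beta$ and satisfies*

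$$\Pr(E,\ \xi^p\in F)\le MP(F)\quad\text{for all }p\in\mathcal N_r\text{ and all Borel }F.\tag{3.5}$$

*Then the law of $\Phi(\omega,Z+y)$ can be planted with weight $\frac{\beta}{3M}s^{-4r^2}e^{-40t^2/r^2}$ and defect $2\beta$.*

*Proof.* Apply Proposition 3.4 to the series of Proposition 3.3. We obtain $|\lambda_p|\le M_1\gamma$, where $M_1=3\beta^{-1}s^{r^2+r+1/2}e^{40t^2/r^2}$. Multiplying (3.1) by $\hat\psi$ shows that

$$\psi^y\equiv\sum_p\lambda_p^{\,p\circ y}.$$

Consider the positive linear operator $(\mathsf T\lambda)(F)=\int\Pr(E,\ \Phi(\omega,z)\in F)\,d\lambda(z)$. It preserves $\equiv$, because $\Phi$ acts coordinatewise on $z$. By (3.5),

$$\mathsf T\psi^y\equiv\sum_p\mathsf T\lambda_p^{\,p\circ y}\le s^{r^2}M_1M\,P.$$

Also $(\mathsf T\psi^y)(F)\ge\Pr(\Phi(\omega,Z+y)\in F)-2\beta$. Now apply Proposition 2.2, noting that $2r^2+r+1/2\le4r^2$. □

*Proof of Theorem 3.2.* **(a)** Let $q(\zeta)=\sum_l\frac1{l!}\sum_{\mathbf i\in\mathcal I_l}u^{\mathbf i}\zeta^{\mathbf i}$. By (3.2), this series has type $(\sqrt s,t)$. It equals $e^{u^T\zeta}$ when $\zeta$ is supported in a listed set. Proposition 3.4 with $\beta=1/4$ gives $\psi^u\equiv\lambda\le12\sqrt s\,e^{10t^2}\gamma$. Since $\psi^u(F)\ge Q(F)-1/4$, Proposition 2.2 proves the claim.

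**(b)** Let $r=\lceil2(t^2/L)^{1/3}\rceil$ and $\delta=1/r\le1/2$. We apply Proposition 3.5 with $t\sqrt r$ in place of $t$ and with

$$\omega\sim\gamma,\qquad\Phi(\omega,z)=\sqrt{1-\delta}\,\omega+\sqrt\delta\,z,\qquad y=\sqrt r\,u,\qquad\beta=1/8.$$

Then $\Phi(\omega,Z+y)\sim Q$. Put $b=t\sqrt{2\ln(8s)}$ and $E=\{u_{\mathcal A_j}^T\omega\le b\text{ for all }j\}$. A union bound gives $\Pr(E)\ge7/8$.

Fix $p\in\mathcal N_r$ and let $w=p\circ u$. By convexity, $|w|\le t$, and $w^T\omega\le b$ on $E$. We have $\xi^p=X+w$, where $X=\Phi(\omega,Z)\sim\gamma$. Given $X$, the vector $\omega$ is Gaussian with mean $\sqrt{1-\delta}\,X$ and covariance $\delta I$. Therefore

$$\Pr(E\mid X)\le\mathbb E\Big[e^{(b-w^T\omega)/\sqrt{1-\delta}}\,\Big|\,X\Big]\le\exp\big(\sqrt2\,b+\delta t^2-w^TX\big).$$

Since $\mathbb E[e^{-w^TX}\mathbf 1_F(X+w)]=e^{|w|^2/2}\gamma(F)$, condition (3.5) holds with $M=\exp(t^2/2+t^2/r+\sqrt2b)$. The logarithm of the resulting weight is

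$$-t^2/2-\big(41t^2/r+4r^2\ln s+\sqrt2\,b+\ln24\big).$$

Because $t^2\ge L$, each term in parentheses is $O(t^{4/3}L^{1/3})$.

**(c)** In this part, $C$ denotes constants that depend only on $B$.

*Step 1: a Gaussian representation.* Put $c=e^{-2B}$ and $\ell_i=(f_i-1)/b_i$, with $\ell_i=0$ if $b_i=0$. Then $|c\ell_i|\le e^{-B}\le\min\{1,f_i\}$. Hence

$$P_i^-=(1-c\ell_i)P_i\quad\text{and}\quad P_i^+=(f_i+c\ell_i)P_i$$

are probability measures. Let $\alpha_i=c/(b_i+2c)$, which lies between $\alpha_0=c/(B+2c)$ and $1/2$. The mixture of $P_i^+$ and $P_i^-$ that gives weight $\alpha_i$ to $P_i^+$ equals $P_i$. The mixture that gives it weight $1-\alpha_i$ equals $Q_i$.

Fix $0<\sigma\le\alpha_0/8$. Let $\omega=(U_i,X_i^+,X_i^-)_{i\le m}$ have independent entries, with $U_i$ uniform on $[0,1]$ and $X_i^\pm\sim P_i^\pm$. Put $\Pi(v)=\Pr(U_i\le v+\sigma Z_i)$. For every $v$,

$$\Pr\big(\mathbf 1\{U_i\le v+\sigma Z_i\}\ne\mathbf 1\{U_i\le v\}\big)\le\sigma\,\mathbb E|Z_i|\le\sigma.\tag{3.6}$$

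On the interval $[\alpha_0/2,\,1-\alpha_0/2]$ we thus have $|\Pi(v)-v|\le\sigma$. On the same interval, Markov's inequality gives

$$1-2\sigma/\alpha_0\le\Pi'(v)=\Pr(0\le v+\sigma Z_i\le1)\le1.\tag{3.7}$$

The interval therefore contains points $v_i\le v_i'$ with $\Pi(v_i)=\alpha_i$ and $\Pi(v_i')=1-\alpha_i$. Define $y_i=(v_i'-v_i)/\sigma$ and

$$\Phi_i(\omega,z)=\begin{cases}X_i^+&\text{if }U_i\le v_i+\sigma z_i,\\X_i^-&\text{otherwise.}\end{cases}$$

Then $\Phi(\omega,Z+y)\sim Q$. By (3.7), $y_i\le Cb_i/\sigma$, so we may take $t^2=C\kappa/\sigma^2$. We choose $r=\lceil\sigma^{-3/2}\rceil$ and $\beta=\eta/2$. In particular, $t^2/r^2\le C\sigma\kappa$.

*Step 2: the intermediate laws.* Fix $p\in\mathcal N_r$ and put $w_i=v_i+\sigma p_iy_i$. By (3.7), we can write $\Pi(w_i)=\alpha_i+\pi_i(1-2\alpha_i)$ with $\pi_i\in[0,1]$ and $\pi_i\le(1+C\sigma)p_i$. The coordinates of $\xi^p$ are independent, with laws $(1-\pi_i)P_i+\pi_iQ_i$. Their log–densities $\phi_i=\ln(1-\pi_i+\pi_if_i)$ satisfy $|\phi_i|\le Cp_ib_i$. Relative entropy is convex and $p$ is an average of listed indicators, so

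$$\sum_i\mathbb E\phi_i(\xi_i^p)\le\sum_i\pi_iD(Q_i\|P_i)\le(1+C\sigma)\kappa,\qquad\sum_ip_i^2b_i^2\le B\kappa.\tag{3.8}$$

*Step 3: estimating the log–density from $\omega$ alone.* Let $S_i=\mathbf 1\{U_i\le w_i+\sigma Z_i\}$ and $S_i'=\mathbf 1\{U_i\le w_i\}$. Both values of $S_i$ have probability at least $\alpha_0$. By (3.6), the numbers $\delta_{ik}=\Pr(S_i'\ne S_i\mid S_i=k)$, $k=0,1$, are at most $\sigma/\alpha_0\le1/8$. Define

$$\tilde S_i=\frac{S_i'-\delta_{i0}}{1-\delta_{i0}-\delta_{i1}},\qquad Y_i^p=\tilde S_i\,\phi_i(X_i^+)+(1-\tilde S_i)\,\phi_i(X_i^-).$$

These are functions of $\omega$. They satisfy $|\tilde S_i|\le2$, $\mathbb E[\tilde S_i\mid S_i]=S_i$ and $\operatorname{Var}(\tilde S_i\mid S_i)\le C\sigma$.

Let $\mathcal G$ be the $\sigma$–field generated by all the $S_i$ and $X_i^\pm$, so that $\xi^p$ is $\mathcal G$–measurable. Given $\mathcal G$, the differences

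$$\phi_i(\xi^p_i)-Y_i^p=(S_i-\tilde S_i)\big(\phi_i(X_i^+)-\phi_i(X_i^-)\big)$$

are independent, have mean zero, are bounded by $C$, and have variances at most $C\sigma p_i^2b_i^2$. Using (3.8) and the inequality $e^z\le1+z+e^Cz^2$ for $|z|\le C$, we obtain

$$\mathbb E\Big[e^{-\sum_iY_i^p}\,\Big|\,\mathcal G\Big]\le e^{C\sigma\kappa}\,e^{-\sum_i\phi_i(\xi_i^p)}.\tag{3.9}$$

*Step 4: truncation.* Unconditionally, the $Y_i^p$ are independent, with $|Y_i^p|\le Cp_ib_i$ and $\mathbb EY_i^p=\mathbb E\phi_i(\xi^p_i)$. Hoeffding's lemma [10] and (3.8) give $\mathbb Ee^{\sigma\sum_iY_i^p}\le e^{\sigma(1+C\sigma)\kappa}$. With this constant $C$, put

$$\kappa'=(1+C\sigma)\kappa+\sigma^{-1}\ln(s^{r^2}/\beta),\qquad E=\Big\{\sum_iY_i^p\le\kappa'\text{ for all }p\in\mathcal N_r\Big\}.$$

Markov's inequality and a union bound give $\Pr(E)\ge1-\beta$. The law of $\xi^p$ has density $e^{\sum_i\phi_i}$ with respect to $P$, so (3.9) implies

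$$\Pr(E,\ \xi^p\in F)\le\mathbb E\Big[e^{\kappa'-\sum_iY_i^p}\mathbf 1_F(\xi^p)\Big]\le e^{\kappa'+C\sigma\kappa}P(F).$$

Proposition 3.5 now plants $Q$ with defect $\eta$ and weight at least $(2s)^{-C'}e^{-(1+C\sigma)\kappa}$, where $C'$ depends only on $\sigma$ and $\eta$. Choosing $\sigma$ so that $C\sigma\le\eta$ completes the proof. □

## 4. Chance Constraints with Dependent Perturbations: From Large Deviations to Nearly Exact Reformulations.

From now on, all marginals equal a regular law $P_0$, and $\kappa=\ln(1/\epsilon)$.

### 4.1. Scalar Constraints.

**Theorem 4.1.** *For every regular $P_0$ and $\eta\in(0,1)$, there is a constant $C=C(P_0,\eta)$ with the following property. For every $m$, every list of length $s$, every $a\in\mathbb R^m$ and every $0<\epsilon\le(2s)^{-C}$,*

$$(1-\eta)\,h_\kappa(a)\le V_\epsilon(a)\le h_\kappa(a).\tag{4.1}$$

*If $P_0$ is Gaussian, $a\ne\mathbf 0$ and $t\ge\sqrt L$, then, with an absolute constant $C'$,*

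$$\exp\Big(-\frac{t^2}2-C't^{4/3}L^{1/3}\Big)\le\sup_{\mu\in\mathscr P}\mu\big(a^T\xi>t\|a\|_{\mathcal L}\big)\le\exp\Big(-\frac{t^2}2\Big).\tag{4.2}$$

*Proof.* The upper bounds follow from Proposition 2.1. For the lower bounds, assume that $a\neq\mathbf 0$.

*A. Gaussian Perturbations.* By (2.1), there is a $u$ with $|u_{\mathcal A_j}|\le t$ for all $j$ and $a^Tu=t\|a\|_{\mathcal L}$. The event in (4.2) has probability $1/2$ under $\gamma^u$, so Theorem 3.2(b) proves (4.2). For $t=(1-\eta)\sqrt{2\kappa}$, the left–hand side of (4.2) exceeds $\epsilon$ once $\kappa/L$ is large enough. This proves (4.1).

*B. Bounded Perturbations.* Write $h=h_\kappa(a)$ and choose $u\in\mathcal U_\kappa$ with $a^Tu=h$. Each $u_i$ lies in the convex hull of the support of $P_0$. The function $\Lambda'$ maps $\mathbb R$ increasingly onto the interior of that interval, which contains $0$. Hence $(1-\eta)u_i=\Lambda'(\theta_i)$ for some $\theta_i$ with $|\theta_i|\le\Theta(P_0,\eta)$.

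Let $Q_i$ have density $e^{\theta_iz-\Lambda(\theta_i)}$ with respect to $P_0$. Its log–density is bounded by $b_i=2|\theta_i|$. Moreover,

$$D(Q_i\|P_0)=\Lambda^*\big((1-\eta)u_i\big)\le(1-\eta)\Lambda^*(u_i),$$

and $D(Q_i\|P_0)=\int_0^{\theta_i}\theta\Lambda''(\theta)\,d\theta\ge c\,\theta_i^2$ for some $c=c(P_0,\eta)>0$. Thus the hypotheses of Theorem 3.2(c) hold with $(1-\eta)\kappa$ in place of $\kappa$ and with $B=B(P_0,\eta)$.

There is a $c_0=c_0(P_0)\in(0,1]$ such that $\Lambda^*(v)\le v^2/c_0^2$ for $|v|\le c_0$. For $\kappa\ge1$, it follows that $h\ge c_0|a|$. Under $Q$, the sum $a^T\xi$ has mean $(1-\eta)h$ and variance at most $|a|^2$. By Cantelli's inequality, the event $F=\{a^T\xi>(1-2\eta)h\}$ satisfies

$$Q(F)\ge2\eta',\qquad\text{where }\eta'=\frac{\eta^2c_0^2}{2(1+\eta^2c_0^2)}\le\eta.$$

Theorem 3.2(c) with defect $\eta'$ gives a $\mu\in\mathscr P$ with

$$\mu(F)\ge\eta'(2s)^{-C(B,\eta')}e^{-(1-\eta^2)\kappa}.$$

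This exceeds $e^{-\kappa}$ once $\kappa/L$ is large enough, and then $V_\epsilon(a)\ge(1-2\eta)h$. Replacing $\eta$ by $\eta/2$ finishes the proof. □

**Remark.** Suppose that all listed sets have size $k$ and that all indices lie in equally many of them. For $a=\mathbf 1/m$, convexity gives $h_\kappa(a)=\max\{v:k\Lambda^*(v)\le\kappa\}$. Fix $v>0$ below the supremum of the support of $P_0$. Along any sequence of such lists with $\ln(2s)=o(k)$, Proposition 2.1 and Theorem 4.1 yield

$$-\frac1k\ln\sup_{\mu\in\mathscr P}\mu\Big(\frac1m\sum_i\xi_i>v\Big)\longrightarrow\Lambda^*(v).$$

This is Cramér's rate [6] for a sample of size $k$. Subexponentially many overlapping groups thus guarantee no better exponent than a partition into groups of that size.

### 4.2. Linear Matrix Inequalities.

As in [4], we consider decisions with $A_0(x)\prec\mathbf 0$. Let $\mathcal X_\epsilon$ be the set of those that satisfy (1.1). Let $\mathcal R(\rho)$ be the set of those that satisfy the robust constraint

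$$A_0(x)+\rho\sum_{i=1}^mu_iA_i(x)\preceq\mathbf 0\quad\text{for all }u\in\mathcal U_\kappa .$$

**Theorem 4.2.** *For every regular $P_0$ and $\eta\in(0,1)$, there is a constant $C=C(P_0,\eta)$ such that the following hold for every list of length $s$.*

*(a) If $\kappa\ge C\ln(2s)$, then $\mathcal X_\epsilon\subset\mathcal R(1-\eta)$, whatever the value of $d$.*

*(b) If all the $A_i(x)$ are diagonal and $\kappa\ge C\ln d$, or if $P_0$ is symmetric and $\kappa\ge Cd$, then $\mathcal R(1+\eta)\subset\mathcal X_\epsilon$.*

*Proof.* Fix $x$, suppress it from the notation, and put $a(v)=(v^TA_iv)_{i=1}^m$.

(a) If $x\in\mathcal X_\epsilon$, then $V_\epsilon(a(v))\le-v^TA_0v$ for all $v$. By Theorem 4.1, $(1-\eta)h_\kappa(a(v))\le-v^TA_0v$ for all $v$. This says that $x\in\mathcal R(1-\eta)$.

(b) Let $x\in\mathcal R(1+\eta)$. Since $\Lambda^*$ is convex and vanishes at $0$, we have $h_{\rho\kappa}\le\rho h_\kappa$ for $\rho\ge1$. In the diagonal case, Proposition 2.1 shows that each row fails with probability at most $e^{-(1+\eta)\kappa}$. A union bound finishes this case.

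In the symmetric case, a congruence reduces the problem to $A_0=-I$. Since $\mathcal U_\kappa=-\mathcal U_\kappa$, every unit vector $v$ satisfies

$$h_{(1+\eta/4)\kappa}(\pm a(v))\le\frac{1+\eta/4}{1+\eta}\le1-\frac\eta4 .$$

Take an $(\eta/8)$–net of the unit sphere with at most $(1+16/\eta)^d$ points. The spectral norm of a symmetric matrix $X$ is at most $(1-\eta/4)^{-1}$ times the maximum of $|v^TXv|$ over the net. By Proposition 2.1, every $\mu\in\mathscr P$ therefore satisfies

$$\mu\Big(\Big\|\sum_i\xi_iA_i\Big\|>1\Big)\le2(1+16/\eta)^de^{-(1+\eta/4)\kappa}.$$

This is at most $\epsilon$ when $\kappa\ge Cd$. □

**Remarks.**

1. Part (a) limits every safe approximation, whether tractable or not. For diagonal matrices and Gaussian marginals, (2.1) describes $\mathcal R(\rho)$ by $ds$ conic quadratic inequalities and some linear constraints. We make no tractability claim for general matrices.

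2. The condition $\kappa\ge Cd$ cannot be dropped, even for $s=1$. For Gaussian data, the constraint $|\xi|\le x$ is a linear matrix inequality of size $d=m+1$. Its robust version over $\mathcal U_\kappa$ is $x\ge\sqrt{2\kappa}$, whereas for $\epsilon\le1/2$ the chance constraint requires $x$ to be at least of order $\sqrt d$.

3. The marginals may themselves be uncertain. Proposition 2.1 uses only upper bounds on moment generating functions. Hence Theorems 4.1 and 4.2 hold for the class of all mean–zero marginals on $[-1,1]$, with $P_0$ uniform on $\{-1,1\}$. They also hold for the class defined by $\mathbb Ee^{\theta\xi_i}\le e^{\theta^2/2}$ for all $\theta$, with $P_0$ Gaussian.

## 5. The Level of Conservatism for Gaussian Perturbations.

Let $P_0$ be standard Gaussian. Define $\Gamma(s,\epsilon)$ as the supremum of $h_\kappa(a)/V_\epsilon(a)$ over all $m$, all lists of length $s$ and all $a\ne\mathbf 0$. In this section, $c$ and $C$ denote positive absolute constants.

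**Theorem 5.1.** *Let $s\ge1$, $0<\epsilon\le1/8$ and $\vartheta=1/(\epsilon\sqrt s)$. Then*

$$c\sqrt{\frac{\kappa}{\ln(1+\vartheta)}}\le\Gamma(s,\epsilon)\le C\sqrt{\frac{\kappa}{\ln(1+\vartheta)}}.\tag{5.1}$$

*If in addition $\epsilon\le1/(2s)$, then*

$$1+c\,\frac L\kappa\le\Gamma(s,\epsilon)\le1+C\Big(\frac L\kappa\Big)^{1/3}.\tag{5.2}$$

We need one more classical inequality.

**Fact 5.1 (Lévy's Inequality [14, Proposition 2.3]).** *For independent symmetric real random variables $X_1,\dots,X_N$ and $v>0$, we have $\Pr(\max_l|X_l|>v)\le2\Pr(|\sum_lX_l|>v)$.*

*Proof of Theorem 5.1. Upper bound in (5.1).* Normalize $\|a\|_{\mathcal L}=1$. We must show that $V_\epsilon(a)\ge c\sqrt{\ln(1+\vartheta)}$. For each $t>0$, Theorem 3.2(a) and (2.1) give a $\mu\in\mathscr P$ with

$$\mu(a^T\xi>t)\ge\frac{e^{-10t^2}}{48\sqrt s}=\frac{\epsilon\,\vartheta\,e^{-10t^2}}{48}.\tag{5.3}$$

If $\vartheta>48^2$, take $t^2=(\ln\vartheta)/20$. The right–hand side then exceeds $\epsilon$, so $V_\epsilon(a)\ge t$.

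If $\vartheta\le48^2$, take $t=1$ and multiply $\xi\sim\mu$ by an independent random sign. The resulting symmetric law belongs to $\mathscr P$. Under it, $|a^T\xi|>1$ has probability at least $\pi_0=\epsilon\vartheta/(48e^{10})$. Let $N=\lceil8\epsilon/\pi_0\rceil\le C/\vartheta$, and let $\bar\xi$ be the sum of $N$ independent copies divided by $\sqrt N$. The listed marginals of $\bar\xi$ are again standard Gaussian. By Fact 5.1 and symmetry,

$$\Pr\big(a^T\bar\xi>N^{-1/2}\big)\ge\tfrac14\big(1-e^{-8\epsilon}\big)>\epsilon .$$

Hence $V_\epsilon(a)\ge N^{-1/2}\ge c\sqrt\vartheta$, as required.

*Lower bound in (5.1).* For an even $k\ge2$, let $m=\max\{k,\lfloor ks^{1/k}/e\rfloor\}$ and list all $k$–subsets of $[m]$. There are at most $s$ of them, and $k/m\le2es^{-1/k}$. Put $a=(\sqrt k/m)\mathbf 1$. The choice $u=\mathbf 1/\sqrt k$ in (2.1) shows that $\|a\|_{\mathcal L}\ge1$. By $k$–wise independence, every $\mu\in\mathscr P$ satisfies

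$$\mathbb E(a^T\xi)^k=(k-1)!!\,(k/m)^{k/2}\le(2ek)^{k/2}s^{-1/2}.$$

Markov's inequality gives $V_\epsilon(a)\le\sqrt{2ek}\,\vartheta^{1/k}$. Take $k=2$ if $\vartheta\le e$, and $k=2\lceil\ln\vartheta\rceil$ otherwise. In both cases $V_\epsilon(a)\le C\sqrt{\ln(1+\vartheta)}$.

*Upper bound in (5.2).* If $\kappa/L$ exceeds a suitable absolute constant, apply (4.2) with $t^2/2=\kappa-C\kappa^{2/3}L^{1/3}$. This gives $V_\epsilon(a)\ge t\|a\|_{\mathcal L}$, which is the claim. Otherwise it suffices to show that $\Gamma\le C$. That follows from (5.1), because $\vartheta\ge\epsilon^{-1/2}$.

*Lower bound in (5.2).* A single Gaussian variable satisfies $\Pr(\xi_1>v)\le\frac12e^{-v^2/2}$ for $v\ge0$. Hence $\Gamma^2\ge\kappa/(\kappa-\ln2)$, which settles the case of bounded $s$.

For large $s$, let $k=\lfloor\sqrt s\rfloor$. Use the variables $\xi_0,\dots,\xi_k$, and list the sets $\{0,i,j\}$ with $1\le i<j\le k$. Put

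$$\theta^2=\tfrac14\ln k,\qquad t^2=2\kappa-\theta^2+2\ln2,\qquad X=\frac{\sqrt2}k\sum_{i=1}^k\xi_i,$$

with $\theta,t>0$. Since $\kappa\ge L$, we have $t\ge\theta$. Define $a$ by $t\,a^T\xi=\sqrt{t^2-\theta^2}\,\xi_0+\theta X$. Taking $u_0=\sqrt{1-\theta^2/t^2}$ and $u_i=\theta/(\sqrt2\,t)$ in (2.1) shows that $\|a\|_{\mathcal L}\ge1$.

Given $\xi_0$, each pair $(\xi_i,\xi_j)$ is standard Gaussian, so $\mathbb E[X^2\mid\xi_0]=2/k$. Moreover, $X$ is the average of the variables $(\xi_i+\xi_j)/\sqrt2$. Jensen's inequality thus gives $\mathbb E[e^{2\theta X}\mid\xi_0]\le e^{2\theta^2}=\sqrt k$. From $e^z\le1+|z|e^z$ and Cauchy–Schwarz, we obtain

$$\mathbb E[e^{\theta X}\mid\xi_0]\le1+\theta\sqrt{2/k}\;k^{1/4}\le2.$$

Therefore every $\mu\in\mathscr P$ satisfies

$$\mu(a^T\xi>t)\le e^{-t^2}\,\mathbb Ee^{t\,a^T\xi}\le2e^{-(t^2+\theta^2)/2}=\epsilon.$$

It follows that $\Gamma^2\ge2\kappa/t^2\ge1+cL/\kappa$. Since $L\le\kappa$, this completes the proof. □

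## 6. Conclusion.

For Gaussian marginals, or a fixed nondegenerate mean–zero marginal law on $[-1,1]$, a list of $s$ independence relations is summarized almost exactly by the convex set $\mathcal U_\kappa$ once the risk is below a suitable power of $1/(2s)$. In that range, no method can improve the scalar Chernoff approximation by more than a factor close to one. At larger risk, the relations can interact strongly, and Theorem 5.1 gives the largest possible gain in the Gaussian case.

Three questions remain open. The first is the correct power of $L/\kappa$ in (5.2), which lies between $1/3$ and $1$. The second is a two–sided description of (1.1) for non–diagonal matrices with $d$ much larger than $\ln(1/\epsilon)$, where we have only the necessary condition of Theorem 4.2(a). The third is whether a structural parameter can replace $\ln s$ for exponentially long lists, such as the independent sets of a graph.

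## REFERENCES

[1] N. Alon, O. Goldreich, and Y. Mansour. Almost $k$–Wise Independence versus $k$–Wise Independence. *Information Processing Letters*, 88(3):107–110, 2003.

[2] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski. *Robust Optimization*. Princeton University Press, 2009.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] S.-S. Cheung, A. M.-C. So, and K. Wang. Linear Matrix Inequalities with Stochastically Dependent Perturbations and Applications to Chance–Constrained Semidefinite Optimization. *SIAM Journal on Optimization*, 22(4):1394–1430, 2012.

[5] C. de Boor. Divided Differences. *Surveys in Approximation Theory*, 1:46–69, 2005.

[6] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

[7] X. V. Doan, X. Li, and K. Natarajan. Robustness to Dependency in Portfolio Optimization Using Overlapping Marginals. *Operations Research*, 63(6):1468–1488, 2015.

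[8] P. Embrechts and G. Puccetti. Bounds for the Sum of Dependent Risks Having Overlapping Marginals. *Journal of Multivariate Analysis*, 101(1):177–190, 2010.

[9] N. A. Gladkov, A. V. Kolesnikov, and A. P. Zimin. The Multistochastic Monge–Kantorovich Problem. arXiv:2008.07926, 2020.

[10] W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[11] L. Jacob, G. Obozinski, and J.-P. Vert. Group Lasso with Overlap and Graph Lasso. In *Proceedings of ICML*, pages 433–440, 2009.

[12] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[13] S. Janson. Large Deviations for Sums of Partly Dependent Random Variables. *Random Structures and Algorithms*, 24(3):234–248, 2004.

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] N. Littlestone. Learning Quickly When Irrelevant Attributes Abound: A New Linear–Threshold Algorithm. *Machine Learning*, 2(4):285–318, 1988.

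[16] C. Louart and S. Tan. Universal Concentration for Sums under Arbitrary Dependence. arXiv:2601.03518, 2026.

[17] A. Nemirovski and A. Shapiro. Convex Approximations of Chance Constrained Programs. *SIAM Journal on Optimization*, 17(4):969–996, 2006.

[18] R. O'Donnell and Y. Zhao. On Closeness to $k$–Wise Uniformity. In *Proceedings of APPROX/RANDOM*, 2018.

[19] R. Peled, A. Yadin, and A. Yehudayoff. The Maximal Probability that $k$–Wise Independent Bits Are All 1. *Random Structures and Algorithms*, 38(4):502–525, 2011.

[20] C. Pelekis, J. Ramon, and Y. Wang. Hölder–Type Inequalities and Their Applications to Concentration and Correlation Bounds. arXiv:1511.07204, 2015.

[21] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[22] J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff–Hoeffding Bounds for Applications with Limited Independence. *SIAM Journal on Discrete Mathematics*, 8(2):223–250, 1995.
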